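\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lam}{\lambda}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Linearizations of multivariable state-space systems:\\
a proof without elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G(\lam)$ be the transfer function of a multivariable state-space system.
Bist and Behera attached two vector spaces of pencils to $G(\lam)$ and showed
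that the pencils of full $Z$-rank, and hence almost all of them, are Rosenbrock
linearizations. We prove this theorem with one matrix identity and one block
triangular determinant. The unimodular factors are read off from the pencil by
replacing block columns, as in Cramer's rule. We also determine when the
symmetric/Hermitian double ansatz pencil is a linearization.
\end{abstract}

\section{Introduction}

Let $P(\lam)$ be a $p\times p$ matrix polynomial of degree $d$. A $dp\times dp$
pencil $L(\lam)$ is a \emph{linearization} of $P(\lam)$ if unimodular matrix
polynomials, that is, those with nonzero constant determinant, transform it
into $\diag(I_{(d-1)p},P(\lam))$; see \cite{GLR}. Mackey, Mackey, Mehl and
Mehrmann \cite{MMMM} introduced vector spaces $\cL_1(P)$ and $\cL_2(P)$ in which
a rank condition guarantees this property. The singular case is treated in
\cite{DDM}, and an extension to rational matrices in \cite{DA}.

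Now let $\Sigma$ be the linear time-invariant system
\[
A\Big(\frac{d}{dt}\Big)x(t)=Bu(t),\qquad
y(t)=Cx(t)+D\Big(\frac{d}{dt}\Big)u(t).
\]
Here $A(\lam)=\sum_{j=0}^m\lam^jA_j$ is $n\times n$ and regular of degree
$m\ge2$, $D(\lam)=\sum_{j=0}^k\lam^jD_j$ is $r\times r$ of degree $k\ge2$,
$B\in\C^{n\times r}$ and $C\in\C^{r\times n}$. Its system matrix and transfer
function are
\[
\cS(\lam)=\left[\begin{array}{c|c}A(\lam)&-B\\\hline C&D(\lam)\end{array}\right],
\qquad G(\lam)=D(\lam)+CA(\lam)^{-1}B.
\]
Bist and Behera \cite{BB} defined spaces $\LL_1(G)$ and $\LL_2(G)$ for $\Sigma$.
Their main result \cite[Theorems 5.8 and 5.9]{BB} says that a pencil in either
space is a Rosenbrock linearization of $\cS(\lam)$ when its two diagonal blocks
have full $Z$-rank.

Two routes to this result are available. The first is the reduction of
\cite[Theorem 4.1]{MMMM}, which is also written out in \cite[Theorem 3.7]{DB}.
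One multiplies each diagonal block by a triangular matrix, and then continues
with a chain of column operations, a permutation, a row elimination and a
scaling. One must also follow certain block rows and columns through these
steps, so as to control the blocks containing $B$ and $C$. For this, \cite{BB}
refers to the proof of \cite[Theorem 4.4]{DA}. The second route starts from the
factorization of a pencil in $\cL_1(P)$ as a constant matrix times the
companion pencil, due to Fa\ss bender and Saltenberger \cite{FS} and applied to
rational matrices in \cite{DMQ}. The companion pencil must then be reduced.
This can be done by a Schur complement \cite[Section 2]{DMQV}, or, for the whole
system matrix, by a unimodular embedding followed by elimination
\cite[Theorem 3.4]{PQ}.

In this paper we keep the first multiplication of the first route and discard
the remaining steps. The product is \emph{already} a unimodular pencil times
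$\diag(I,\cS(\lam),I)$, so there is nothing to eliminate or to follow. The
triangular multiplier and the block $Z$ come from \cite{MMMM}, and the
unimodular bidiagonal block in Lemma~\ref{lem} is the one exploited in
\cite{DMQV}. Replacing a column of the identity matrix by a solution vector is
the device in Robinson's proof of Cramer's rule \cite{Rob}. Our contribution is
the factorization \eqref{key}, which we have not found in the literature. The
proofs below do not rely on any cited result.

Section~2 contains the definitions and the determinant computation. Section~3
proves the theorem for both spaces, deduces the genericity statement, and ends
with the symmetric/Hermitian case.

\medskip\noindent\textbf{Notation.}
We write $e_j$ for the $j$-th unit vector, whose length is fixed by the context,
and $\otimes$ for the Kronecker product. We put
$\Lambda_{d-1}=[\lam^{d-1},\dots,\lam,1]^T$, and we let $E_{d,p}$ consist of the
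first $(d-1)p$ columns of $I_{dp}$. Thus right multiplication by $E_{d,p}$
deletes the last block column. The argument $\lam$ is often omitted.

\section{Basic results}

Let $P$ be a $p\times p$ matrix polynomial of degree $d\ge2$, regular or
singular. For a $dp\times dp$ pencil $L$ and $v\in\C^d$, we write
$(L,v)\in\cL_1(P)$ if the \emph{ansatz equation}
\begin{equation}\label{ansatz}
L(\lam)(\Lambda_{d-1}\otimes I_p)=v\otimes P(\lam)
\end{equation}
holds. The vector $v$ depends linearly on $L$. We write $(L,v)\in\cL_2(P)$ if
$(L^T,v)\in\cL_1(P^T)$.

Suppose that $(L,v)\in\cL_1(P)$ with $v\ne0$, and choose a nonsingular $M$ with
$Mv=e_1$. By \eqref{ansatz}, the last $d-1$ block rows $\lam X'+Y'$ of
$(M\otimes I_p)L$ annihilate $\Lambda_{d-1}\otimes I_p$. Comparing coefficients
gives $[X'\ \ 0]+[0\ \ Y']=0$, where the zero blocks have $p$ columns. Hence
\begin{equation}\label{Z}
\lam X'+Y'=[Z\ \ 0]-\lam\,[0\ \ Z]
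\end{equation}
for a constant square matrix $Z$ of order $(d-1)p$.

\begin{definition}[\cite{MMMM,DDM}]
The pencil $L\in\cL_1(P)$ has \emph{full $Z$-rank} if $Z$ in \eqref{Z} is
nonsingular. A pencil $L\in\cL_2(P)$ has full $Z$-rank if $L^T\in\cL_1(P^T)$
does.
\end{definition}

\begin{lemma}\label{lem}
Let $(L,v)\in\cL_1(P)$, and let $F_L=[\,LE_{d,p}\ \ \ v\otimes I_p\,]$ be $L$ with
its last block column replaced by $v\otimes I_p$. Then $\delta(L):=\det F_L(\lam)$
is a constant. It is nonzero if and only if $v\ne0$ and $L$ has full $Z$-rank.
\end{lemma}

\begin{proof}
If $v=0$ then $\det F_L=0$. Otherwise \eqref{Z} gives
\[
(M\otimes I_p)F_L=\begin{bmatrix}*&I_p\\ Z(I-\lam N)&0\end{bmatrix},
\]
where $N$ has blocks $I_p$ on the first block superdiagonal and zeros elsewhere.
Since $\det(I-\lam N)=1$, we get $(\det M)^p\det F_L=\pm\det Z$.
\end{proof}

In particular, having full $Z$-rank does not depend on the choice of $M$.

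\begin{definition}[\cite{BB}]
The two vector spaces associated with $\Sigma$ are
\begin{align*}
\LL_1(G)&=\left\{\left[\begin{array}{c|c}L&-ve_k^T\otimes B\\\hline
we_m^T\otimes C&K\end{array}\right]:\ (L,v)\in\cL_1(A),\ (K,w)\in\cL_1(D)\right\},\\
\LL_2(G)&=\left\{\left[\begin{array}{c|c}L&-e_mz^T\otimes B\\\hline
e_ks^T\otimes C&K\end{array}\right]:\ (L,s)\in\cL_2(A),\ (K,z)\in\cL_2(D)\right\}.
\end{align*}
A pencil $\LL$ in either space is a \emph{Rosenbrock linearization} of $\cS$ if
\begin{equation}\label{R}
\diag(U,\wt U)\,\LL\,\diag(V,\wt V)=\diag(I_{(m-1)n},\,\cS,\,I_{(k-1)r})
\end{equation}
for some unimodular $U,V$ of order $mn$ and unimodular $\wt U,\wt V$ of order $kr$.
\end{definition}

\begin{remark}
In \cite[Definition 5.5]{BB} the leading coefficient of $K$ is also required to
be nonsingular. This is a condition on $D$ alone. Indeed, \eqref{R} makes
$\det K$ a nonzero constant multiple of $\det D$, and comparing the coefficients
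of $\lam^{kr}$ shows that the requirement holds exactly when $D_k$ is
nonsingular. We establish \eqref{R} whether or not $D_k$ is nonsingular.
\end{remark}

\section{Vector spaces of linearizations of the system matrix}

We begin with $\LL_1(G)$.

\begin{theorem}\label{main}
Let $\LL\in\LL_1(G)$, where $v,w\ne0$ and $L,K$ have full $Z$-rank. Then $\LL$ is
a Rosenbrock linearization of $\cS$. More precisely, \eqref{R} holds with
unimodular $U,V$ depending only on $L$, and unimodular $\wt U,\wt V$ depending
only on $K$, such that
\begin{align}
U^{-1}(e_m\otimes I_n)&=v\otimes I_n, &
(e_m^T\otimes I_n)V^{-1}&=e_m^T\otimes I_n,\label{n1}\\
\wt U^{-1}(e_1\otimes I_r)&=w\otimes I_r, &
(e_1^T\otimes I_r)\wt V^{-1}&=e_k^T\otimes I_r.\label{n2}
\end{align}
\end{theorem}

\begin{proof}
Write $E=E_{m,n}$ and $\wt E=E_{k,r}$, and set
\begin{align*}
V&=[\,E\ \ \ \Lambda_{m-1}\otimes I_n\,], & F&=[\,LE\ \ \ v\otimes I_n\,],\\
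\wt V&=[\,\Lambda_{k-1}\otimes I_r\ \ \ \wt E\,], & \wt F&=[\,w\otimes I_r\ \ \ K\wt E\,].
\end{align*}
The last block row of $V$ is $[0\ \ I_n]$, and that of $\wt V$ is $[I_r\ \ 0]$.
These two facts give the off-diagonal blocks of the following product, and
\eqref{ansatz} gives the diagonal blocks:
\begin{equation}\label{key}
\begin{aligned}
\LL\,\diag(V,\wt V)
&=\left[\begin{array}{cc|cc}
LE&v\otimes A&-v\otimes B&0\\\hline
0&w\otimes C&w\otimes D&K\wt E\end{array}\right]\\
&=\diag(F,\wt F)\,\diag(I_{(m-1)n},\,\cS,\,I_{(k-1)r}).
\end{aligned}
\end{equation}
Up to the order of their columns, $V$ and $\wt V$ are unit triangular, and $F$
and $\wt F$ are $F_L$ and $F_K$. So all four are unimodular, the last two by
Lemma~\ref{lem}. Taking $U=F^{-1}$ and $\wt U=\wt F^{-1}$ gives \eqref{R}.
Finally, \eqref{n1} and \eqref{n2} restate what the last block column of $F$, the
first block column of $\wt F$, and the last block rows of $V$ and $\wt V$ are.
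\end{proof}

\begin{remark}\label{index}
In \cite[Theorem 5.8]{BB}, condition \eqref{n2} is printed with $e_k$ in place of
$e_1$. Together with \eqref{n1}, that version makes the off-diagonal blocks of
the left side of \eqref{R} equal to $-e_me_k^T\otimes B$ and $e_ke_m^T\otimes C$.
On the right side they are $-e_me_1^T\otimes B$ and $e_1e_m^T\otimes C$. So one of
the two printed assertions must be reindexed whenever $B$ or $C$ is nonzero.
Theorem~\ref{main} keeps \eqref{R}. To keep the printed conditions instead, take
$\wt V=[\,\wt E\ \ \ \Lambda_{k-1}\otimes I_r\,]$ and $\wt U=F_K^{-1}$. Then
\eqref{R} holds with the block row and column containing $D$ moved to the last
position. Thus both readings are proved. A reordering of this kind is also used
for Fiedler pencils in \cite[Theorem 2.14]{BB2}.
\end{remark}

The result for $\LL_2(G)$ follows by transposition.

\begin{theorem}\label{main2}
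Let $\LL\in\LL_2(G)$, where $s,z\ne0$ and $L,K$ have full $Z$-rank. Then \eqref{R}
holds with unimodular $U,V$ depending only on $L$, and unimodular $\wt U,\wt V$
depending only on $K$, such that
\begin{align*}
U^{-1}(e_m\otimes I_n)&=e_m\otimes I_n, &
(e_m^T\otimes I_n)V^{-1}&=s^T\otimes I_n,\\
\wt U^{-1}(e_1\otimes I_r)&=e_k\otimes I_r, &
(e_1^T\otimes I_r)\wt V^{-1}&=z^T\otimes I_r.
\end{align*}
\end{theorem}

\begin{proof}
The matrix $\cS^T$ is the system matrix obtained on replacing $(A,B,C,D)$ by
$(A^T,-C^T,-B^T,D^T)$. For this system $\LL^T$ lies in the space $\LL_1$, with
$(v,w)=(s,z)$. Apply Theorem~\ref{main} and transpose its conclusions.
\end{proof}

Remark~\ref{index} applies, after transposition, to \cite[Theorem 5.9]{BB}. The
letters $s$ and $z$ are interchanged in parts of that statement; we have
followed the definition of $\LL_2(G)$.

\begin{corollary}
Almost all pencils in $\LL_1(G)$ and in $\LL_2(G)$ are Rosenbrock linearizations
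of $\cS$: the exceptions lie in the zero set of a nonzero polynomial. If $G$ is
regular, the hypotheses of Theorems~\ref{main} and \ref{main2} are also
necessary.
\end{corollary}

\begin{proof}
By transposition it suffices to consider $\LL_1(G)\cong\cL_1(A)\times\cL_1(D)$.
The function $\delta(L)\delta(K)=\det F_L(0)\det F_K(0)$ is a polynomial on this
space. By Lemma~\ref{lem}, it is nonzero exactly where Theorem~\ref{main}
applies. It is not identically zero, since $\cL_1(P)$ contains the pencil with
first block row $[\lam P_d+P_{d-1},\,P_{d-2},\dots,P_0]$ and remaining rows
\eqref{Z} with $Z=-I$, whose ansatz vector is $e_1$.

Identity \eqref{key} holds for every $\LL\in\LL_1(G)$, so
$\det\LL=\pm\,\delta(L)\delta(K)\det\cS$. If $G$ is regular, then
$\det\cS=\det A\,\det G\not\equiv0$. In that case \eqref{R} forces
$\det\LL\not\equiv0$, and hence $\delta(L)\delta(K)\ne0$.
\end{proof}

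\subsection{Symmetric and Hermitian linearizations}

For $P=\sum_{j=0}^d\lam^jP_j$, put $P_j=0$ when $j>d$, and define
\[
L_P=\lam\,[P_{2d+1-i-j}]_{i,j=1}^{d}+\diag(-H_P,\,P_0),\qquad
H_P=[P_{2d-i-j}]_{i,j=1}^{d-1}.
\]
This is a well-known block-symmetric pencil; see \cite{HMMT}. In
$L_P(\Lambda_{d-1}\otimes I_p)$, block row $i<d$ telescopes to
$\lam^dP_{2d-i}=0$, and block row $d$ equals $P$. So $(L_P,e_d)\in\cL_1(P)$.

\begin{theorem}\label{herm}
The double ansatz pencil
\[
\LL=\left[\begin{array}{c|c}L_A&-e_me_k^T\otimes B\\\hline
e_ke_m^T\otimes C&L_D\end{array}\right]
\]
is a Rosenbrock linearization of $\cS$ if and only if $A_m$ and $D_k$ are
nonsingular. If the coefficients of $\cS$ are symmetric (resp., Hermitian), so
are those of $\LL$.
\end{theorem}

\begin{proof}
The matrix $H_P$ is block anti-triangular with $P_d$ along its antidiagonal, so
it is nonsingular exactly when $P_d$ is. Also $F_{L_P}(0)=\diag(-H_P,I_p)$.
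Hence Lemma~\ref{lem} and Theorem~\ref{main} give sufficiency. Conversely,
evaluate the diagonal blocks of \eqref{R} at $\lam=0$. For $P=A$ and for $P=D$
this gives
\[
\rank H_P+\rank P_0=\rank L_P(0)=(d-1)p+\rank P_0,
\]
so $H_P$ is nonsingular. Finally, if the coefficients of $\cS$ are Hermitian,
then all $A_j$ and $D_j$ are Hermitian and $C=-B^*$. Since $L_A$ and $L_D$ are
block-symmetric, $\LL$ has Hermitian coefficients. The symmetric case is the
same with transposes.
\end{proof}

The corresponding statement \cite[Theorem 5.13]{BB} mentions only $A_m$.
Theorem~\ref{herm} shows that the condition on $D_k$ is needed as well.

\end{document}
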